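\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Proper Bayes Minimax Predictive Density Estimation for Chi-squared Models with Unknown Normal Means:\\ Two Variances Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $d$ independent populations supplies a normal vector with unknown mean and a Chi-squared variable, the two sharing an unknown variance. We study the prediction of future Chi-squared variables under the Kullback-Leibler loss and the estimation of the $d$ variances under the entropy loss. In both problems, a proper Bayes minimax rule exists if and only if $d\ge2$, whatever the dimensions of the means and the degrees of freedom. For $d\ge2$, such a rule comes from a hierarchical prior whose three tuning constants are sufficiently small or large. For $d=1$, we find the sharp order and constant of the excess risk that a proper prior must incur as the variance tends to zero. We also construct an admissible minimax rule whose prior mass diverges at the slowest possible order. The nonexistence result for $d=1$ holds under the standardized squared error loss as well.
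\end{abstract}

\section{Introduction}
For $i=1,\dots,d$, let
$$
X_i\sim{\rm N}_{p_i}(\mu_i,\sigma_i^2I),\qquad V_i\sim\sigma_i^2\chi^2(n_{1i}),\qquad W_i\sim\sigma_i^2\chi^2(n_{2i})
$$
be mutually independent. The integers $p_i\ge1$ and the real numbers $n_{1i},n_{2i}>0$ are known, while $\mu_i\in\mathbb R^{p_i}$ and $\sigma_i>0$ are unknown and unrestricted. The data are $X=(X_i)$ and $V=(V_i)$. This is the canonical form of $d$ normal samples or regressions with unequal variances. We consider two problems.
\begin{itemize}
\item[(P)] Estimate the density $p(w|\sigma)$ of $W=(W_i)$ by $\hat p(w;X,V)$, with risk $E[\log\{p(W|\sigma)/\hat p(W;X,V)\}]$.
\item[(E)] Estimate the variances, with risk $E[\sum_i\{\hat\sigma_i^2/\sigma_i^2-\log(\hat\sigma_i^2/\sigma_i^2)-1\}]$.
\end{itemize}
When $d=1$ we drop the index $i$, and we also consider the problem of Stein (1964).
\begin{itemize}
\item[(Q)] Estimate $\sigma^2$, with risk $E[(\hat\sigma^2/\sigma^2-1)^2]$.
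\end{itemize}
In each problem, the best equivariant rule is the Bayes rule for $\prod_id\mu_i\,d\sigma_i/\sigma_i$. It ignores $X$, and its constant risk $R_0$ is the minimax risk. For a prior $\pi$, let $G_\pi(\mu,\sigma)$ be $R_0$ minus the risk of the Bayes rule for $\pi$. That rule is minimax exactly when $G_\pi\ge0$ everywhere.

The question of this paper is whether a probability measure $\pi$ can satisfy $G_\pi\ge0$. The resulting rule would be Bayes in the strict sense, admissible, and never worse than the standard rule. We show that the answer in (P) and (E) depends only on the number of variances. With one variance it is negative, however large the dimension of the mean. With two or more it is positive, even for two univariate samples of size two.

Stein (1964) discovered that $X$ can be used to improve the estimation of $\sigma^2$ although its mean is unknown. Brewster and Zidek (1974) found a generalized Bayes improvement. Further classes of minimax estimators are due to Strawderman (1974), Kubokawa (1994), Maruyama and Strawderman (2006) and Maruyama (2026). Our starting point is Hamura and Kubokawa (2020), who established the same phenomenon in (P) for $d=1$. Among other results, they proved dominance for a hierarchical prior $\pi_{1,a}$ when $0\le a<p/2$ and $n_1>2$. They did not address admissibility. The priors in these works are improper, and we know of no earlier result deciding whether a proper one can be used.

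For a normal mean, Strawderman (1971) constructed proper Bayes minimax estimators in dimension five or more, and Strawderman (1972) excluded spherically symmetric ones in dimensions three and four. The predictive counterpart was developed by Komaki (2001), Liang (2002) and George, Liang and Xu (2006). For gamma scales with no normal observation, Dey, Ghosh and Srinivasan (1987) obtained improvements under the entropy loss from three populations on. Admissibility of predictive densities in such gamma models has recently been studied by Komaki (2026) and Li and Komaki (2026).

The following heuristic explains why the threshold here is two. For a slowly varying prior, the gain in risk is governed by the superharmonicity of the square root of the prior density, a principle familiar from Brown (1979), Stein (1981) and Komaki (2006). In our problems the relevant coordinates are the $\log\sigma_i^2$. The observation $X_i$ acts as a soft upper bound on $\sigma_i$, and Stein's variance effect produces a gain near that bound. Superharmonicity is therefore needed only on an orthant of $\mathbb R^d$. A positive concave function on a half-line is never square integrable, but a positive superharmonic function on a quadrant can be.

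Section \ref{sec:bayes} introduces the priors, and Section \ref{sec:dom} states the results. All proofs are in the Appendix.

\section{Bayesian Predictive Densities}\label{sec:bayes}
Put $k_i=n_{1i}/2$, $l_i=n_{2i}/2$, $m_i=p_i/2$, $y_i=\log\sigma_i^2$ and $\theta_i=\|\mu_i\|^2/\sigma_i^2$. Let $\ep_j$ denote the logarithm of a $\chi^2(2j)$ variable, $F_j$ its distribution function, and
$$
f_j(t)=\frac{\exp(jt-e^t/2)}{2^j\Gamma(j)}
$$
its density. With $\psi$ the digamma function, $E\ep_j=\log2+\psi(j)$ and ${\rm Var}\,\ep_j=\psi'(j)$. We shall often use
\begin{equation}\label{eq:f}
f_{j+1}(t)=\frac{e^t}{2j}f_j(t)=f_j(t)-\frac{f_j'(t)}{j},\qquad f_j'\le jf_j,\qquad f_j\le jF_j .
\end{equation}
The sample sizes enter the results through
$$
\kappa_i=\psi'(k_i)-\psi'(k_i+l_i)\ \text{ in (P)},\qquad \kappa_i=\frac1{k_i^2}\ \text{ in (E)},\qquad \kappa=\frac{2k}{(k+1)^3}\ \text{ in (Q)}.
$$

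For a vector $j=(j_i)$ and a measure $\pi$, let
$$
M_j(x,t)=\int\prod_{i=1}^d{\rm N}_{p_i}(x_i|\mu_i,\sigma_i^2I)f_{j_i}(t_i-y_i)\,\pi(d\mu,d\sigma).
$$
By a prior we mean a nonzero measure for which $M_k$ is finite everywhere. Every finite measure qualifies. For a prior, $M_j$ is finite and smooth whenever $j\ge k$, because up to an elementary factor it is a Laplace transform in the variables $(x_i,\|x_i\|^2+e^{t_i})$. Write $T_i=\log V_i$ and $S_i=\log\{(V_i+W_i)/V_i\}$, and let $e_i$ be the $i$th unit vector.

\begin{prp}\label{prp:general}
Let $\hat p_0$ be the best equivariant predictive density. The Bayes rules for $\pi$ in (P), (E) and (Q) are, respectively,
$$
\hat p_0(W;V)\frac{M_{k+l}(X,T+S)}{M_k(X,T)},\qquad
\frac{V_i}{n_{1i}}\frac{M_k(X,T)}{M_{k+e_i}(X,T)},\qquad
\frac{V}{n_1+2}\frac{M_{k+1}(X,T)}{M_{k+2}(X,T)}.
$$
\end{prp}

We use hierarchical priors with hyperparameters $\xi_i\in\mathbb R$ and $u_i\ge0$. Given these, set
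$$
\sigma_i^2=e^{\xi_i-u_i},\qquad \mu_i\sim{\rm N}_{p_i}(0,(e^{\xi_i}-\sigma_i^2)I)\quad\text{independently}.
$$
For a function $\ell$ on $[0,\infty)^d$, let $\Pi_\ell$ be the prior obtained by giving $(\xi,u)$ the measure
\begin{equation}\label{eq:prior}
e^{\ell(u)}\prod_{i=1}^de^{-\alpha|\xi_i|}\,d\xi_i\,\{du_i+\omega\delta_0(du_i)\},
\end{equation}
where $\delta_0$ is the unit mass at zero. We always assume $0\le\alpha\le m_i/2$ and $0\le\omega\le1/\{2(k_i+l_i+1)\}$ for all $i$. The atom at $u_i=0$ is a spike at $\mu_i=0$. The prior $\Pi_0$, for which $\ell=0$, is a product over the populations. The prior $\pi_{1,a}$ of Hamura and Kubokawa (2020) corresponds to $d=1$, $\ell=0$ and $\omega=0$, with $e^{a\xi}$ in place of $e^{-\alpha|\xi|}$.

Consider one population and fix $x\ne0$ and $t$. Let $Z_x$ have density proportional to $f_m(z)\exp(-\alpha|\log\|x\|^2-z|)$, and let $\ep_j'$ be an independent copy of $\ep_j$. Define
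\begin{equation}\label{eq:P}
\zeta=\frac{e^t}{\|x\|^2},\qquad U^*=-\log\zeta-Z_x+\ep_j',\qquad
P_j(x,t)=1-E[(F_j-\omega f_j)(\log\zeta+Z_x)].
\end{equation}
If $g$ is the density of $U^*$, then $P_j=\Pr(U^*>0)+\omega g(0)$. Let $U$ have the distribution $g(u)\{du+\omega\delta_0(du)\}/P_j$ on $[0,\infty)$. For $d$ populations, $E_j^{x,t}$ denotes expectation over independent variables $U_1,\dots,U_d$ of this kind.

\begin{prp}\label{prp:hier}
For the prior $\Pi_\ell$ and nonzero $x_1,\dots,x_d$,
$$
M_j(x,t)=M(x)\Big\{\prod_{i=1}^dP_{j_i}(x_i,t_i)\Big\}E_j^{x,t}[e^{\ell(U)}],
$$
where $M(x)$ does not depend on $j$, $t$ or $\ell$.
\end{prp}

\section{Dominance Conditions}\label{sec:dom}
The main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let the $p_i\ge1$ and $n_{1i},n_{2i}>0$ be arbitrary. In each of (P) and (E), a proper Bayes minimax rule exists if and only if $d\ge2$. In (Q), none exists.
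\end{thm}

It follows from three more precise results. The first concerns the building block $\Pi_0$.

\begin{thm}\label{thm:base}
Let $d=1$ and consider (P) or (E). For every sufficiently small $\omega>0$ there is $\alpha_0>0$ such that the following hold when $0<\alpha<\alpha_0$.
\begin{itemize}
\item[{\rm(i)}] There is $c_0>0$ such that $G_{\Pi_0}(\mu,\sigma)\ge c_0(1+\theta)^{-k}$ for all $(\mu,\sigma)$.
\item[{\rm(ii)}] The Bayes rule for $\Pi_0$ is admissible among all rules.
\item[{\rm(iii)}] $\Pi_0(\sigma^2>e^{-L})\sim2L/\alpha$ as $L\to\infty$.
\end{itemize}
\end{thm}

We call $(\omega,\alpha)$ \emph{suitable} if it satisfies the conditions of Theorem \ref{thm:base} for each of the $d$ populations. Suitable pairs always exist. When $d\ge2$, coupling the $u_i$ makes the prior proper and preserves dominance.

\begin{thm}\label{thm:two}
Let $d\ge2$, consider (P) or (E), and let $(\omega,\alpha)$ be suitable. Define
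\begin{equation}\label{eq:ell}
e^{\ell(u)}=\frac{(v_1\cdots v_d)^{3/2}}{\|v\|^{5d-4}},\qquad v_i=\frac{L+u_i}{\sqrt{\kappa_i}} .
\end{equation}
Then $\Pi_\ell$ has finite mass, and for all sufficiently large $L$,
$$
G_{\Pi_\ell}(\mu,\sigma)\ge\frac14\sum_{i=1}^d\frac{\kappa_i}{\{L+\log(1+\theta_i)\}^2}\qquad\text{for all }(\mu,\sigma).
$$
The corresponding rule is thus proper Bayes, admissible and minimax.
\end{thm}

We do not compute numerical ranges for $\omega$, $\alpha$ and $L$. For $d=1$, the obstruction is local in $\mu$ and has an exact size.

\begin{thm}\label{thm:one}
Let $d=1$, let $B\subset\mathbb R^p$ be an open ball, and let $0<s<1$ and $c\ge0$. Consider the condition
\begin{equation}\label{eq:tol}
G_\pi(\mu,\sigma)\ge-\frac{c\kappa}{(\log\sigma^2)^2}\qquad\text{for all }\mu\in B\text{ and }\sigma<s.
\end{equation}
\begin{itemize}
\item[{\rm(i)}] In (P), (E) or (Q), a prior satisfying (\ref{eq:tol}) with $c\le3/2$ has $\pi(\mu\in B,\ \sigma<s)=\infty$. If $c<3/2$, then moreover
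$$
\limsup_{L\to\infty}\frac{\pi(\mu\in B,\ e^{-L}<\sigma^2<s^2)}{L^{2-\sqrt{1+2c}}}>0 .
$$
\item[{\rm(ii)}] In (P) and (E), for every $c>3/2$ some proper prior satisfies (\ref{eq:tol}).
\end{itemize}
\end{thm}

Part (i) assumes no symmetry or smoothness of the prior. It shows that a proper Bayes rule is worse than the best equivariant rule at points that accumulate at $(\mu,0)$, for every $\mu$. With $c=0$, it shows that a prior giving a minimax rule cannot have $\pi(\sigma^2>e^{-L})=o(L)$. The order in Theorem \ref{thm:base}(iii) is therefore the smallest possible. By comparison, $\pi_{1,a}$ with $a\ge0$ gives infinite mass to every nondegenerate interval of variances.

\section{Appendix}
Section \ref{sec:lem} contains the lemmas, and Section \ref{sec:proofs} the proofs of the results above. The letter $C$ denotes positive constants that may change from line to line. In the lemmas, they depend only on the dimensions and degrees of freedom unless stated otherwise.

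\subsection{Lemmas}\label{sec:lem}
The first two lemmas concern one population, with $j\in\{k,k+1,k+l\}$. Let $H_j$ be the distribution function of the difference $\ep_m-\ep_j$ of independent variables. Its density is $h_j(a)=e^{ma}(1+e^a)^{-m-j}/B(m,j)$.

\begin{lem}\label{lem:P}
The following hold uniformly in $x$, $t$, $\omega$ and $\alpha$.
\begin{itemize}
\item[{\rm(i)}] $C^{-1}(1+\zeta)^{-2m}\le P_j\le1$ and $1-P_j\le\Pr(U^*\le0)\le C\zeta^j$. Hence $0\le-\log P_j\le C\log(1+\zeta^j)$.
\item[{\rm(ii)}] $P_k\le P_{k+1}$, and $1-P_k=b(x)\zeta^k+O(\zeta^{k+1})$ with $C^{-1}\le b(x)\le C$.
\end{itemize}
Moreover, $P_j\to(H_j+\omega h_j)(-\log\zeta)$ uniformly in $(x,t)$ as $\alpha\to0$.
\end{lem}

\pf{Proof} The density of $Z_x$ lies between
$$
\frac{f_m(z)e^{-\alpha|z|}}{Ee^{\alpha|\ep_m|}}\quad\text{and}\quad\frac{f_m(z)e^{\alpha|z|}}{Ee^{-\alpha|\ep_m|}} .
$$
It therefore converges to $f_m$ in $L^1$, uniformly in $x$, which gives the last assertion. The same bounds show that each $Ee^{rZ_x}$, $r>0$, is bounded above and away from zero, and that
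$$
P_j\ge\Pr(\ep_j'>0)\Pr\{Z_x<-\log(1+\zeta)\}\ge C^{-1}(1+\zeta)^{-2m}.
$$
The rest of (i) follows from (\ref{eq:P}) and $0\le F_j(t)-\omega f_j(t)\le F_j(t)\le Ce^{jt}$. By (\ref{eq:f}),
$$
k(P_{k+1}-P_k)=-\partial_tP_k=E[(f_k-\omega f_k')(\log\zeta+Z_x)]\ge0 .
$$
Finally, $(F_k-\omega f_k)(t)=(1-\omega k)e^{kt}/\{2^k\Gamma(k+1)\}+O(e^{(k+1)t})$ for all $t$. \eop

\begin{lem}\label{lem:couple}
Take $x=X$ and $t=y+\ep_{j_0}$, where $\ep_{j_0}$ is independent of $X$ and $j_0\in\{k,k+l\}$. Put $\bar u=\log(1+\theta)$. Then $U$ and $U^*$ can be coupled given $(x,t)$ so that, unconditionally and for all $(\mu,\sigma)$,
$$
\Pr(U\ne U^*)\le C(1+\theta)^{-k},\qquad Ee^{|U-\bar u|/C}+Ee^{|U^*-\bar u|/C}\le C .
$$
\end{lem}

\pf{Proof} Since $P_j\le1$, the density of $U$ is at least that of $U^*$ on $(0,\infty)$. We may thus take $U=U^*$ whenever $U^*>0$. The event
$$
\mathcal E=\{\|X\|^2/\sigma^2\ge\theta/4\}
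$$
has $\Pr(\mathcal E^c)\le Ce^{-\theta/C}$. By Lemma \ref{lem:P}(i), $\Pr(U^*\le0)\le E\min(1,C\zeta^j)\le C(1+\theta)^{-k}$.

Let $Y=-\log\zeta-\bar u=\log\{\|X\|^2/(\sigma^2+\|\mu\|^2)\}-\ep_{j_0}$. We have $E\|X/\sigma\|^2\le p(1+\theta)$ and $E\|X/\sigma\|^{-1/2}\le C(1+\theta)^{-1/4}$, so $Ee^{|Y|/C}\le C$. Given $(x,t)$, the density of $U^*+\log\zeta=\ep_j'-Z_x$ is at most $Ce^{-2r|\cdot|}$ for some fixed $r>0$. This proves the bound for $U^*$, and it also gives
$$
E_j^{x,t}e^{r|U+\log\zeta|}\le C/P_j\le Ce^{2m|Y|}.
$$
By Jensen's inequality, $E_j^{x,t}e^{r'|U-\bar u|}\le C\exp\{r'(1+2m/r)|Y|\}$ for $0<r'\le r$. Take $r'$ small. \eop

The next lemma concerns $d$ populations. Subscripts on $\ell$ denote partial derivatives.

\begin{lem}\label{lem:expand}
Let $\rho\colon[0,\infty)^d\to(0,1/L]$ be such that $1/\rho$ is $1$-Lipschitz. Suppose that $\ell$ is $C^3$ and that its derivatives of order $r=1,2,3$ are bounded in absolute value by $A\rho^r$. If $L$ is sufficiently large, then in (P) and (E)
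$$
\Big|G_{\Pi_\ell}-G_{\Pi_0}+\sum_{i}\kappa_i\Big(\ell_{ii}+\frac{\ell_i^2}2\Big)\Big|\le C\Big\{\rho^3+\rho\sum_i(1+\theta_i)^{-3k_i/4}\Big\}
$$
for all $(\mu,\sigma)$. Here $\rho$ and the derivatives are evaluated at $\bar u=(\log(1+\theta_i))_i$. The constant $C$ and the lower bound on $L$ may depend on $A$.
\end{lem}

\pf{Proof} Let the data be as in Lemma \ref{lem:couple} for each population. Put
$$
\Delta=U-\bar u,\qquad Y=\ell(U)-\ell(\bar u),\qquad\Psi_j=\log E_j^{x,t}e^Y .
$$
On the segment from $\bar u$ to $U$, the function $\rho$ is at most $\min\{1/L,\rho(\bar u)(1+\|\Delta\|)\}$. Hence $|Y|\le C\|\Delta\|/L$, $|Y|\le C\rho(1+\|\Delta\|)^2$, and
$$
Y=\sum_i\ell_i\Delta_i+\frac12\sum_{i,h}\ell_{ih}\Delta_i\Delta_h+O(\rho^3(1+\|\Delta\|)^6).
$$
Taylor's formula for the cumulant generating function gives
$$
|\Psi_j-E_j^{x,t}Y-\tfrac12{\rm Var}_j^{x,t}Y|\le CE_j^{x,t}[|Y|^3e^{|Y|}]\,E_j^{x,t}[e^{|Y|}].
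$$
Let $a_i$ and $s_i$ be the mean and variance of $\Delta_i$ under $E_j^{x,t}$. The $\Delta_i$ are conditionally independent, so
\begin{equation}\label{eq:Psi}
\Psi_j=\sum_i\ell_ia_i+\frac12\sum_{i,h}\ell_{ih}a_ia_h+\frac12\sum_i(\ell_{ii}+\ell_i^2)s_i+O(\rho^3).
\end{equation}
By Lemma \ref{lem:couple}, for any fixed $q$ and all large $L$, the remainder is $O(\rho^3)$ in $L^q$, and $e^{|\Psi_j|}$ is bounded in $L^q$.

Using $U_i^*$ in place of $U_i$ changes $a_i$ and $s_i$ to
\begin{equation}\label{eq:star}
a_i^*=A_i(X_i)-(t_i-y_i)+E\ep_{j_i},\qquad s_i^*=B_i(X_i)+\psi'(j_i),
\end{equation}
where the functions $A_i$ and $B_i$ do not depend on $j$ or $t$. Let $\Xi$ be any function of the data whose moments of each order are bounded uniformly in $(\mu,\sigma)$. Lemma \ref{lem:couple} and H\"older's inequality give
\begin{equation}\label{eq:replace}
E[|\Xi|(|a_i-a_i^*|+|s_i-s_i^*|)]\le C(1+\theta_i)^{-3k_i/4}.
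\end{equation}
All coefficients in (\ref{eq:Psi}) are $O(\rho)$. In the expectations below we may therefore use (\ref{eq:star}), at a cost within the claimed bound.

In (P), Propositions \ref{prp:general} and \ref{prp:hier} give
$$
G_{\Pi_\ell}-G_{\Pi_0}=E\Psi_{k+l}(X,T+S)-E\Psi_k(X,T).
$$
In both terms $t_i-y_i$ is distributed as $\ep_{j_i}$. Thus $Ea_i^*=EA_i$ and $E(a_i^*)^2=EA_i^2+\psi'(j_i)$. Up to the permitted error, $E\Psi_j$ is $\sum_i\psi'(j_i)(\ell_{ii}+\ell_i^2/2)$ plus a quantity not depending on $j$. This proves the claim.

In (E), let $Q_i=V_i/(n_{1i}\sigma_i^2)$, $\varrho_i=P_{k_i}/P_{k_i+1}$ and $\Lambda_i=\Psi_{k+e_i}-\Psi_k$, evaluated at $(X,T)$. The $i$th coordinate contributes to $G_{\Pi_\ell}-G_{\Pi_0}$ the amount
$$
E[Q_i\varrho_i(1-e^{-\Lambda_i})-\Lambda_i]=E[(Q_i\varrho_i-1)\Lambda_i-Q_i\varrho_i\Lambda_i^2/2]+O(\rho^3).
$$
Since $0\le1-\varrho_i\le1-P_{k_i}\le\Pr(U_i^*\le0\,|\,X,T)$, the bound (\ref{eq:replace}) also holds for $1-\varrho_i$. We may thus replace $\varrho_i$ by $1$. By (\ref{eq:Psi}), (\ref{eq:star}) and $\psi(k_i+1)-\psi(k_i)=1/k_i$, we may replace $\Lambda_i$ by
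$$
\frac{\ell_i}{k_i}-\frac{\ell_{ii}}{k_i}(T_i-y_i)+\text{(a term of order $\rho^2$ independent of $V_i$)}.
$$
Now $EQ_i=1$ and $E[(Q_i-1)(T_i-y_i)]=1/k_i$. The contribution is therefore $-(\ell_{ii}+\ell_i^2/2)/k_i^2$, up to the permitted error. \eop

The last two lemmas concern the problem with $d=1$ in which only $V$ is observed. A prior is then a nonzero measure $\nu$ for $y$, and $M_j=f_j*\nu$ is assumed finite for $j\ge k$. The formulas of Proposition \ref{prp:general} remain valid.

In (P), put $r_t(s)=M_{k+l}(t+s)/M_k(t)$ and $\tilde S=S-ES$. The density of $S$ is $\beta(s)=e^{-ks}(1-e^{-s})^{l-1}/B(k,l)$ for $s>0$. We have $Er_t(S)=1$ and $E\tilde S^2=\kappa$. Define
\begin{equation}\label{eq:N}
\chi(s)=\frac{E[\tilde S\,1(S>s)]}{\kappa},\qquad N(t)=\Big\{\int_0^\infty M_{k+l}(t+s)^{1/2}\chi(s)\,ds\Big\}^2 .
\end{equation}
The function $\chi$ is a probability density. The reason for smoothing the square root of $M_{k+l}$ is that $(\log N)'$ can then be bounded in terms of the predictive density, with no regularity assumption on $\nu$.

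\begin{lem}\label{lem:point}
We have $N\le CM_k$, and $\log N$ is locally absolutely continuous. Let $n=n(S)\ge0$ have a finite third moment. For all $t$ and $\tau>0$,
\begin{equation}\label{eq:crude}
E[n\log r_t(S)]\le\min\{E(n-\tau)^2/\tau,\ 2(En^2)^{1/2}\}.
\end{equation}
For almost all $t$, all $\tau\ge C$ and all $0\le b\le2$, with $D=1+|n-\tau|+2|\tilde S|$,
\begin{equation}\label{eq:sharp}
E[n\log r_t(S)]+b\kappa(\log N)'(t)\le\frac{E(n-\tau+b\tilde S)^2}{2\tau}+\frac{C\,ED^3}{\tau^2}.
\end{equation}
\end{lem}

\pf{Proof} Put $\phi=r_t(S)^{1/2}-1$, so that $E(2\phi+\phi^2)=0$. Since $\log r_t\le2\phi$,
$$
E[n\log r_t]\le2E[n\phi]=E[2(n-\tau)\phi-\tau\phi^2].
$$
Completing the square gives the first bound in (\ref{eq:crude}). The Cauchy-Schwarz inequality applied to $E[nr_t^{1/2}]$ gives the second.

The ratio $\chi(s)/\beta(s)$ is $O(s)$ both at zero and at infinity. Hence $K=\chi(S)/\beta(S)$ has $EK=1$ and $EK^2<\infty$. From $N^{1/2}=M_k^{1/2}E[Kr_t^{1/2}]$ we get $N\le CM_k$. The function $\chi$ is absolutely continuous, with $\chi(0)=0$ and $\chi'(s)=-(s-ES)\beta(s)/\kappa$. Also $\int M_{k+l}(t+s)^{1/2}|\chi'(s)|ds\le\{M_k(t)/\kappa\}^{1/2}$. By Fubini's theorem, $N^{1/2}$ is locally absolutely continuous, and almost everywhere
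$$
\kappa(\log N)'=\frac{2E[\tilde S\phi]}{1+E[K\phi]} .
$$
Moreover, $(\log N)'\le k+l$, because $e^{-(k+l)t}M_{k+l}(t)$ is nonincreasing. Use the identity when $E\phi^2\le1/(4EK^2)$, and this upper bound otherwise. In both cases,
$$
\kappa(\log N)'\le2E[\tilde S\phi]+CE\phi^2 .
$$

Put $J=n-\tau+b\tilde S$, so that $|J|\le D$. Subtracting $\tau E(2\phi+\phi^2)=0$, we see that the left side of (\ref{eq:sharp}) is at most the expectation of
$$
I=2n\{\log(1+\phi)-\phi\}+2J\phi-(\tau-C_1)\phi^2
$$
for a constant $C_1$. Let $\tau\ge2C_1$. If $D\ge\tau/8$, then $I\le2J^2/\tau\le16D^3/\tau^2$. If $D<\tau/8$, then $I\le0$ unless $|\phi|\le4D/\tau<1/2$. In that range,
$$
I=2J\phi-2\tau\phi^2+O(D\phi^2+\tau|\phi|^3)\le\frac{J^2}{2\tau}+\frac{CD^3}{\tau^2}.
$$
This proves (\ref{eq:sharp}). \eop

In (E) put $N=M_k$, and in (Q) put $N=M_{k+1}$. In all three problems $N$ is positive, increases with $\nu$, and is homogeneous of degree one in $\nu$. Let $g_\nu(y)$ be $R_0$ minus the risk of the Bayes rule for $\nu$. Define
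$$
w_L(u)=\max(u,0)\quad(u\le L),\qquad w_L(u)=Le^{1-u/L}\quad(u>L).
$$

\begin{lem}\label{lem:weighted}
In each of (P), (E) and (Q) there are constants $u_0$, $L_0$ and $C$ such that, for every prior $\nu$ and all $y_0\in\mathbb R$, $0\le z\le1$ and $L\ge L_0$,
$$
\int w_L(y_0-y)g_\nu(y)\,dy+(1+z)\kappa\log\frac{N(y_0-u_0)}{N(y_0-L)}\le\frac{\kappa z^2}2\log L+C .
$$
\end{lem}

\pf{Proof} By translation, assume $y_0=0$. Write $u=-t$ and $\bar w_j(t)=Ew_L(u+\ep_j)$. Let $b(t)=1+z$ for $u_0<u<L$, and $b(t)=0$ otherwise. We write the left side as $\int I(t)dt$, where $I$ includes the term $b\kappa(\log N)'$. Fubini's theorem applies because the positive part of the loss difference is integrable. It suffices to show that, for large $u_0$ and $L_0$,
\begin{equation}\label{eq:three}
I(t)\le\begin{cases}
Ce^{(u-u_0)/C}, & u\le u_0,\\
\kappa z^2/(2u)+Cu^{-2}+Ce^{-\min(u,L-u)/C}, & u_0<u<L,\\
CL^{-1}e^{-u/L}, & u\ge L.
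\end{cases}
\end{equation}
The variables $\ep_j$ and $S$ have exponentially bounded tails. In the three ranges we use, respectively,
\begin{equation}\label{eq:w}
\begin{split}
&w_L(u+h)\le\max(u+h,0),\\
&|w_L(u+h)-u-h|\le2|h|\,1\{|h|>\min(u,L-u)\},\\
&|w_L(u+h)-w_L(u)|\le|h|e^{|h|/L}e^{1-u/L}.
\end{split}
\end{equation}
The last inequality holds because $|w_L'(u)|\le e^{1-u/L}$ almost everywhere on $\mathbb R$.

In (P), $T+S$ and $S$ are independent, so
$$
I(t)=E[\bar w_{k+l}(t+S)\log r_t(S)]+b\kappa(\log N)'(t).
$$
Apply Lemma \ref{lem:point} with $n=\bar w_{k+l}(t+S)$, and (\ref{eq:w}) with $h=\ep_{k+l}-S$. In the first range use the second bound in (\ref{eq:crude}). In the third range use the first bound, with $\tau=w_L(u)$. In the middle range use (\ref{eq:sharp}) with $\tau=u+E\ep_{k+l}-ES$. There $D\le C(1+S)$, and $n-\tau+b\tilde S$ differs from $z\tilde S$ by at most $Ce^{-\min(u,L-u)/C}$ in $L^2$. This gives (\ref{eq:three}).

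For the other two problems, the form of $w_L$ gives the following estimates.
\begin{itemize}
\item In the first range, $\bar w_j+|\bar w_j'|\le Ce^{(u-u_0)/C}$.
\item In the second, $\bar w_j=u+O(1)$ and $\bar w_j'=-1+O(e^{-\min(u,L-u)/C})$.
\item In the third, $\bar w_j\ge(L-C)e^{1-u/L}$ and $|\bar w_j'|\le Ce^{-u/L}$.
\end{itemize}
Also $\bar w_j'\le\bar w_j/L$ everywhere, since $w_L(u)e^{u/L}$ is nondecreasing.

In (E), put $\varrho=M_k/M_{k+1}$. By (\ref{eq:f}), $(\log N)'=k(1-1/\varrho)\le k(\varrho-1)$. Let $a=(\bar w_k'+b)/(k\bar w_k)$, which is at most $1/2$ for large $u_0$ and $L_0$. Then
\begin{align*}
I&=\bar w_{k+1}(1-\varrho)+\bar w_k\log\varrho+b\kappa(\log N)'\\
&\le\bar w_k\{(1-a)(1-\varrho)+\log\varrho\}\le\bar w_k\{-a-\log(1-a)\}.
\end{align*}
The last braces are at most $\min\{|a|,\ a^2/2+\max(a,0)^3\}$, which gives (\ref{eq:three}).

In (Q), put $\phi=M_{k+1}/M_{k+2}-1$, so that $(\log N)'\le(k+1)\phi$. By (\ref{eq:f}),
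$$
I\le\frac k{k+1}\Big\{\frac{2(\bar w_{k+1}'+b)}{k+1}\phi-\bar w_{k+2}\phi^2\Big\}\le\frac{\kappa(\bar w_{k+1}'+b)^2}{2\bar w_{k+2}} .
$$
For large $L$ we have $\bar w_{k+2}\ge\bar w_{k+1}/2$, and hence $|\bar w_{k+1}'|\le(k+1)\bar w_{k+2}$. This handles the first range, and the estimates above handle the other two. \eop

\subsection{Proofs}\label{sec:proofs}

\pf{Proof of Proposition \ref{prp:general}} The vector $S$ is independent of $(X,T+S)$, and its density $\beta$ does not involve the parameters. The marginal density of $(X,T,S)$ is therefore $M_{k+l}(x,t+s)\beta(s)$, and that of $(X,T)$ is $M_k(x,t)$. For the invariant prior, all the $M_j$ equal the same constant. This gives the first formula. The Bayes estimators in (E) and (Q) are $1/E[\sigma_i^{-2}|X,V]$ and $E[\sigma^{-2}|X,V]/E[\sigma^{-4}|X,V]$. The other two formulas follow from (\ref{eq:f}). \eop

\pf{Proof of Proposition \ref{prp:hier}} Given $(\xi,u)$, the observations are independent and $X_i\sim{\rm N}_{p_i}(0,e^{\xi_i}I)$. Let $M(x)=\prod_i\int{\rm N}_{p_i}(x_i|0,e^{\xi_i}I)e^{-\alpha|\xi_i|}d\xi_i$. After normalization, the $i$th integrand is the density of $\log\|x_i\|^2-Z_{x_i}$. Integrating $f_{j_i}(t_i-\xi_i+u_i)$ against it gives the density of $U_i^*$ at $u_i$. It remains to integrate over $u$. \eop

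\pf{Proof of Theorem \ref{thm:base}} Put $Q=V/(n_1\sigma^2)$ and $\varrho=P_k/P_{k+1}$. The gain $G=G_{\Pi_0}$ is
\begin{equation}\label{eq:G}
E[\log P_{k+l}(X,T+S)-\log P_k(X,T)]\ \text{ in (P)},\qquad E[Q(1-\varrho)+\log\varrho]\ \text{ in (E)}.
\end{equation}
The variable $\zeta$ is stochastically largest at $\theta=0$. By Lemma \ref{lem:P}, the integrands therefore have uniformly bounded second moments. We prove (i) in three steps.

\medskip\noindent\emph{Step 1: large $\theta$.} Let $k'=\min(2k,k+1,k+l)>k$. By Lemma \ref{lem:P}, each of $-\log P_k$, $-\log\varrho$ and $1-\varrho$ equals $b(x)\zeta^k+O(\zeta^{k'})$, while $\log P_{k+l}=O(\zeta^{k'})$. Split (\ref{eq:G}) according to the event $\mathcal E$ from the proof of Lemma \ref{lem:couple}. Since $E[(Q-1)Q^k]=EQ^k$, both problems give
$$
G=E[b(X)\|X/\sigma\|^{-2k}1_{\mathcal E}]\,E[(n_1Q)^k]+O(\theta^{-k'})\qquad(\theta\ge1).
$$
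Thus $G\ge C^{-1}\theta^{-k}$ for $\theta\ge\theta_*$, where $C$ and $\theta_*$ do not depend on $(\omega,\alpha)$.

\medskip\noindent\emph{Step 2: $\alpha=\omega=0$.} When $\alpha=0$, the gain is a continuous function $G(\theta,\omega)$. We show that $G(0,0)=0$ and that $G(\theta,0)>0$ for $\theta>0$.

In (P) with $n_1>2$, this is the case $a=0$ of Theorem 3.2 of Hamura and Kubokawa (2020). The following argument covers all $n_1>0$. Let $Y=\log\{\|X\|^2/(V+W)\}$. Then
$$
G(\theta,0)=E[\log H_{k+l}(Y)-\log H_k(Y+S)].
$$
At $\theta=0$, both $H_{k+l}(Y)$ and $H_k(Y+S)$ are uniform on $(0,1)$. For the observation $(Y,S)$, the likelihood ratio of $\theta>0$ to $\theta=0$ is a power series in $e^Y/(1+e^Y)$ with positive coefficients. It is thus strictly increasing in $Y$. By the Neyman-Pearson lemma,
$$
{\Pr}_\theta\{H_{k+l}(Y)>q\}>{\Pr}_\theta\{H_k(Y+S)>q\}\qquad(0<q<1),
$$
which proves the claim.

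In (E), the rule is that of Brewster and Zidek (1974), and we follow the method of Kubokawa (1994). Here $\varrho=H_k/H_{k+1}$, as a function of $a=-\log\zeta$. It increases strictly from a positive limit to $1$, because $h_k/h_{k+1}\propto1+e^a$. Let $F^\theta$ be the distribution function of $\log\|X/\sigma\|^2$, and let $H_j^\theta(a)=EF^\theta(a+\ep_j)$. Integration by parts gives
$$
G(\theta,0)=\int\varrho'(H_{k+1}^\theta-H_k^\theta/\varrho)\,da .
$$
The ratio $H_{k+1}^\theta/H_k^\theta$ is the mean of $e^{\ep_k}/(2k)$ under the weight $F^\theta(a+\ep_k)$. It equals $1/\varrho$ at $\theta=0$. It is larger for $\theta>0$, since $F^\theta/F^0$ is strictly increasing by the monotone likelihood ratio property.

\medskip\noindent\emph{Step 3: perturbation.} Keep $\alpha=0$. Since $0\le\partial_\omega\log P_j\le h_j/H_j\le m$, the derivative $\partial_\omega G(\theta,\omega)$ exists and is jointly continuous. At $(0,0)$ it equals
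$$
\int\frac{h_{k+l}^2}{H_{k+l}}-\int\frac{h_k^2}{H_k}\ \text{ in (P)},\qquad
\int H_k\Big(\frac{h_k}{H_k}-\frac{h_{k+1}}{H_{k+1}}\Big)^2\ \text{ in (E)}.
$$
The second quantity is positive. For the first, note that $h_k(a)=Eh_{k+l}(a-S)$ and $H_k(a)=EH_{k+l}(a-S)$. The function $h_{k+l}/H_{k+l}$ is strictly decreasing, so the Cauchy-Schwarz inequality gives $(h_k^2/H_k)(a)<E(h_{k+l}^2/H_{k+l})(a-S)$. Integrating over $a$ shows that the first quantity is positive too.

By Step 2, there is then $\theta_0>0$ such that $G(\theta,\omega)>0$ for $\theta\le\theta_0$ and all small $\omega>0$. By Step 2 and continuity, the same is true on $[\theta_0,\theta_*]$. Fix such an $\omega$. By Lemma \ref{lem:P} and the second moment bound, (\ref{eq:G}) converges to $G(\theta,\omega)$ as $\alpha\to0$, uniformly in $(\mu,\sigma)$. For small $\alpha$, it is therefore bounded away from zero on $\{\theta\le\theta_*\}$. Together with Step 1, this proves (i).

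\medskip
For (ii) we use the method of Blyth (1951). Let $\pi_L=\Pi_\ell$ with $\ell(u)=-u/L$. These measures increase with $L$ and have mass $O(L)$. Given $(\xi,u)$, we have $\theta\sim(e^u-1)\chi^2(p)$, so $\int(1+\theta)^{-3k/4}d\Pi_0<\infty$. Lemma \ref{lem:expand} with $\rho\equiv1/L$ yields
$$
\int(G_{\pi_L}-G_{\Pi_0})\,d\pi_L=O(1/L).
$$
Suppose that some rule dominates the Bayes rule for $\Pi_0$. The losses are strictly convex and the sampling distributions are equivalent. The average of the two rules then reduces the risk by an amount $r(\mu,\sigma)>0$ at every point. The integral above is at least $\int r\,d\pi_1>0$ for all $L\ge1$, a contradiction.

Finally, $\Pi_0(\sigma^2>e^{-L})=\int_{-L}^\infty(\xi+L+\omega)e^{-\alpha|\xi|}d\xi$, which gives (iii). \eop

\pf{Proof of Theorem \ref{thm:two}} We have $e^{\ell(u)}\le C(L+\|u\|)^{4-7d/2}$, and $7d/2-4>d$ when $d\ge2$. Hence $e^\ell$ is integrable on the orthant and on each of its faces, so $\Pi_\ell$ is finite.

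The gain $G_{\Pi_0}$ is the sum of the gains of the $d$ populations. By Theorem \ref{thm:base}(i), it is at least $c_0\sum_i(1+\theta_i)^{-k_i}$ for some $c_0>0$. Young's inequality gives
$$
C\rho(1+\theta_i)^{-3k_i/4}\le c_0(1+\theta_i)^{-k_i}+C'\rho^4 .
$$
For any $d\ge1$, and any $\ell$ and $\rho$ as in Lemma \ref{lem:expand}, it follows that
\begin{equation}\label{eq:master}
G_{\Pi_\ell}\ge-\sum_i\kappa_i\Big(\ell_{ii}+\frac{\ell_i^2}2\Big)-C\rho^3,
\end{equation}
with $C$ independent of $L$ and $(\mu,\sigma)$.

The function (\ref{eq:ell}) satisfies the hypotheses of Lemma \ref{lem:expand} with $\rho(u)=1/(L+\min_iu_i)$ and with $A$ independent of $L$. Write $K=e^{\ell/2}=(v_1\cdots v_d)^{3/4}\|v\|^{-q}$, where $q=(5d-4)/2$. Then
$$
\frac1K\sum_i\frac{\partial^2K}{\partial v_i^2}=-\frac3{16}\sum_i\frac1{v_i^2}+\frac{q(q+2-d-3d/2)}{\|v\|^2}=-\frac3{16}\sum_i\frac1{v_i^2}.
$$
Since $\kappa_i(\ell_{ii}+\ell_i^2/2)=2K^{-1}\partial^2K/\partial v_i^2$, inequality (\ref{eq:master}) becomes
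$$
G_{\Pi_\ell}\ge\frac38\sum_i\frac{\kappa_i}{(L+\bar u_i)^2}-\frac{C}{(L+\min_i\bar u_i)^3}.
$$
This gives the stated bound for large $L$. The rule is admissible because it is the unique Bayes rule for a proper prior and has finite Bayes risk. \eop

\pf{Proof of Theorem \ref{thm:one}} For (i), let $B$ have radius $4r$, and let $B'$ be the concentric ball of radius $r$. Write $\langle\cdot\rangle$ for the average over $x\in B'$. For fixed $x$, define
$$
\nu_x(dy)=\int_{\mu\in\mathbb R^p}{\rm N}_p(x|\mu,e^yI)\,\pi(d\mu,dy).
$$
With $X$ frozen at $x$, the Bayes rule for $\pi$ is the Bayes rule for $\nu_x$ based on $V$ alone. As $X$ is independent of $(V,W)$,
$$
R_0-G_\pi(\mu,\sigma)=\int{\rm N}_p(x|\mu,\sigma^2I)\{R_0-g_{\nu_x}(y)\}\,dx ,
$$
and the integrand is nonnegative. Integrate over $\mu$ in the concentric ball of radius $r+\sqrt\sigma$, which lies in $B$ for small $\sigma$. For $x\in B'$, the integral of the normal density over this ball is at least $1-p\sigma$. Hence (\ref{eq:tol}) implies, for some $y_0<\log s^2$,
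\begin{equation}\label{eq:avg}
\langle g_{\nu_x}(y)\rangle\ge-c\kappa/y^2-Ce^{y/4}\qquad(y\le y_0).
\end{equation}
From now on, constants may depend on $\pi$, $B$ and $s$.

Let $z=\sqrt{1+2c}-1\in[0,1]$, so that $c+z^2/2=z(1+z)$. Let $N_x$ be the function $N$ associated with $\nu_x$. By (\ref{eq:avg}),
$$
\int w_L(y_0-y)\langle g_{\nu_x}(y)\rangle\,dy\ge-c\kappa\log L-C .
$$
Averaging Lemma \ref{lem:weighted} over $x\in B'$ therefore gives
$$
\langle\log N_x(y_0-L)\rangle\ge\langle\log N_x(y_0-u_0)\rangle-z\log L-C .
$$
Restricting $\pi$ to a compact set of positive mass shows that $N_x(y_0-u_0)$ is bounded away from zero on $B'$. Let $j=k$ in (P) and (E), and $j=k+1$ in (Q). Since $N_x\le CM_j(x,\cdot)$, Jensen's inequality gives
\begin{equation}\label{eq:lower}
\langle M_j(x,t)\rangle\ge C^{-1}|t|^{-z}\qquad\text{for all sufficiently negative }t.
\end{equation}

We next show that this mass comes from $\Theta=\{\mu\in B,\ \sigma<s\}$. For $x\in B'$ and $(\mu,\sigma)\notin\Theta$,
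\begin{equation}\label{eq:out}
{\rm N}_p(x|\mu,\sigma^2I)f_j(t-y)\le Ce^{jt}\int_B{\rm N}_p(x'|\mu,\sigma^2I)f_j(\log r^2-y)\,dx'.
\end{equation}
This is immediate when $\mu\in B$ and $\sigma\ge s$. When $\mu\notin B$, consider the ball of radius $r$ centred at $x+2r(\mu-x)/\|\mu-x\|$. It lies in $B$, and its points satisfy $\|x'-\mu\|^2+r^2\le\|x-\mu\|^2$, which gives (\ref{eq:out}).

Since $M_j$ is locally bounded, the complement of $\Theta$ contributes $O(e^{jt})$ to the left side of (\ref{eq:lower}). Thus $\int_\Theta f_j(t-y)\,d\pi\ge C^{-1}|t|^{-z}$ for $t\le-t_1$, with some $t_1>0$. Multiply by $e^{\lambda t}$, where $0<\lambda\le1$, and integrate over $t$. This gives
$$
\int_\Theta e^{\lambda y}\,d\pi\ge C^{-1}\int_{t_1}^\infty e^{-\lambda t}t^{-z}\,dt .
$$
As $z\le1$, letting $\lambda\to0$ gives $\pi(\Theta)=\infty$. If $z<1$, the right side is of order $\lambda^{z-1}$. The left side equals $\lambda\int_0^\infty e^{-\lambda L}\pi(\Theta\cap\{y>-L\})\,dL$. It would be $o(\lambda^{z-1})$ if $\pi(\Theta\cap\{y>-L\})$ were $o(L^{1-z})$. This proves (i).

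For (ii), choose $z>1$ with $z+z^2/2<c$, and choose a suitable $(\omega,\alpha)$. Let $\ell(u)=-z\log(L+u)$ and $\rho(u)=1/(L+u)$. Then $\Pi_\ell$ is finite and $\ell''+(\ell')^2/2=(z+z^2/2)\rho^2$. For large $L$, (\ref{eq:master}) gives
$$
G_{\Pi_\ell}(\mu,\sigma)\ge-\frac{c\kappa}{\{L+\log(1+\theta)\}^2}\qquad\text{for all }(\mu,\sigma).
$$
By translation invariance, we may assume that $B$ has distance at least one from the origin. Then $\log(1+\theta)\ge|\log\sigma^2|$ on $\Theta$, and (\ref{eq:tol}) follows. \eop

\pf{Proof of Theorem \ref{thm:main}} For completeness, we verify the known fact that $R_0$ is the minimax risk. For one population, let $y$ have density proportional to $w_L(-y)$, and let $\mu|\sigma\sim{\rm N}_p(0,(1-\sigma^2)I)$. Then $X$ is independent of $(\sigma,V,W)$. For $\nu(dy)=w_L(-y)dy$, we have $N(-L)\le CL$ and $N(-u_0)\ge C^{-1}$. Lemma \ref{lem:weighted} with $z=0$ gives $\int g_\nu\,d\nu\le C\log L$, while $\nu(\mathbb R)\ge L^2$. The Bayes risks therefore tend to $R_0$. Bayes risks add under product priors, so the same holds for every $d$.

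Existence for $d\ge2$ is now Theorem \ref{thm:two}. Nonexistence for $d=1$ is Theorem \ref{thm:one}(i) with $c=0$. \eop

\begin{thebibliography}{00}
\bibitem{bl} Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Annals of Mathematical Statistics}, {\bf 22}, 22--42.
\bibitem{bz} Brewster, J.F. and Zidek, J.V. (1974). Improving on equivariant estimators. {\it Annals of Statistics}, {\bf 2}, 21--38.
\bibitem{br} Brown, L.D. (1979). A heuristic method for determining admissibility of estimators---with applications. {\it Annals of Statistics}, {\bf 7}, 960--994.
\bibitem{dgs} Dey, D.K., Ghosh, M. and Srinivasan, C. (1987). Simultaneous estimation of parameters under entropy loss. {\it Journal of Statistical Planning and Inference}, {\bf 15}, 347--363.
\bibitem{glx} George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback-Leibler loss. {\it Annals of Statistics}, {\bf 34}, 78--91.
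\bibitem{hk} Hamura, Y. and Kubokawa, T. (2020). Bayesian predictive density estimation for a Chi-squared model using information from a normal observation with unknown mean and variance. arXiv:2006.07052.
\bibitem{k01} Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. {\it Biometrika}, {\bf 88}, 859--864.
\bibitem{k06} Komaki, F. (2006). Shrinkage priors for Bayesian prediction. {\it Annals of Statistics}, {\bf 34}, 808--819.
\bibitem{k26} Komaki, F. (2026). Bayesian prediction in Gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700.
\bibitem{ku} Kubokawa, T. (1994). A unified approach to improving equivariant estimators. {\it Annals of Statistics}, {\bf 22}, 290--299.
\bibitem{lk} Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
\bibitem{li} Liang, F. (2002). {\it Exact Minimax Procedures for Predictive Density Estimation and Data Compression}. Ph.D. dissertation, Yale University.
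\bibitem{m26} Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.
\bibitem{ms} Maruyama, Y. and Strawderman, W.E. (2006). A new class of minimax generalized Bayes estimators of a normal variance. {\it Journal of Statistical Planning and Inference}, {\bf 136}, 3822--3836.
\bibitem{s64} Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. {\it Annals of the Institute of Statistical Mathematics}, {\bf 16}, 155--160.
\bibitem{s81} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 9}, 1135--1151.
\bibitem{st71} Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. {\it Annals of Mathematical Statistics}, {\bf 42}, 385--388.
\bibitem{st72} Strawderman, W.E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. {\it Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, {\bf 1}, 51--55.
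\bibitem{st74} Strawderman, W.E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. {\it Annals of Statistics}, {\bf 2}, 190--198.
\end{thebibliography}
\end{document}
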